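\documentclass[11pt,a4paper]{scrartcl}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[T1]{fontenc}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem*{rem}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\eps}{\varepsilon}
\newcommand{\fie}{\varphi}
\newcommand{\ud}{\,\mathrm{d}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\norm}[1]{\|#1\|}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\dist}{dist}

\begin{document}
\title{The worst-case rank of separable approximations to Green's function for high-contrast coefficients}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider Green's function of scalar elliptic Dirichlet problems in $d\geq2$ dimensions with symmetric measurable coefficients of contrast at most $\kappa$. On well-separated domains, the worst-case rank needed for a small accuracy $\eps$ is determined up to constants independent of $\eps$ and $\kappa$, for three error measures. For the absolute error in the spectral norm, with the lower ellipticity bound scaled to one and $\eps\kappa>1$, it is of order $\eps^{-1/2}$ in two and $\min\{\eps^{-3/2},\eps^{-1}\log(\e\eps\kappa)\}$ in three dimensions. For the relative $L^2$-error it is of order $(\sqrt\kappa\,|\log\eps|)^{d-1}$, which corrects an earlier estimate that was polylogarithmic in $\kappa$.
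\end{abstract}

\section{Introduction}
In composites and in porous rock, the conductivity may jump by many orders of magnitude across thin layers or fibres. Its contrast can easily exceed the reciprocal of the required accuracy. An estimate for the cost of a solver should therefore treat these two parameters together.

Let $\Omega\subset\R^d$, $d\geq2$, be a bounded domain. We consider the operator
\begin{equation}\label{eq:op}
\cL:=-\operatorname{div}A(x)\nabla,\qquad \lambda I\leq A(x)=A(x)^T\leq\kappa\lambda I,
\end{equation}
with measurable $A$, $\lambda>0$, $\kappa\geq1$, and homogeneous Dirichlet conditions. \textit{Hierarchical matrices}~\cite{Ha} compress $\cL^{-1}$ by means of separable approximations
\begin{equation}\label{eq:sep}
G_k(x,y)=\sum_{i=1}^k u_i(x)v_i(y),\qquad x\in D_1,\ y\in D_2,
\end{equation}
to Green's function $G$ on well-separated domains $D_1,D_2$. Their cost is governed by the rank~$k$.

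Bebendorf and Hackbusch~\cite{BH} showed that $k\lesssim\kappa^{d/2}|\log\eps|^{d+1}$ suffices for a relative $L^2$-error $\eps$. Bebendorf~\cite{Be} gave a contrast-independent estimate in a coefficient-dependent \textit{flux norm} and derived from it the bound
\begin{equation}\label{eq:claim}
k\lesssim|\log(\eps\kappa^{-3/2}/\lambda_{\max})|^{d+1},\qquad\lambda_{\max}=\kappa\lambda,
\end{equation}
for the relative $L^2$-error. The exponent $d+1$, which also occurs in the local approximation theory of Babu\v{s}ka and Lipton~\cite{BL}, was lowered to $d$ by Ma~\cite{Ma}. Using an idea of Li and Wang~\cite{LW}, Jin~\cite{Ji} and Hauck, Ma, and Peterseim~\cite{HMP} recently reached the exponent $d-1$. The estimate in~\cite{HMP} is explicit in the contrast. Up to logarithms of $\kappa$ caused by a change of norms, it leads to
\begin{equation}\label{eq:known}
k\lesssim(\sqrt\kappa\,|\log\eps|)^{d-1}.
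\end{equation}
For the absolute error in the spectral norm, Poincar\'e's inequality also gives the elementary bound $k\lesssim\eps^{-d/2}$.

In this article the worst-case rank is determined, up to constants, for all $\kappa\geq1$ and all $\eps\leq\eps_0$, where $\eps_0$ does not depend on $\kappa$. Suppose that $\lambda$ and the larger of the diameters of $D_1,D_2$ are scaled to one. For an absolute error $\eps$ in the spectral norm we prove
\[
k\sim\kappa^{(d-1)/2}\log^{d-1}\frac{\e}{\eps\kappa}\qquad\text{if }\eps\kappa\leq1,
\]
while in the high-contrast range $\eps\kappa>1$
\begin{equation}\label{eq:new}
k\sim\begin{cases}
\eps^{-1/2},&d=2,\\
\min\{\eps^{-3/2},\ \eps^{-1}\log(\e\eps\kappa)\},&d=3,\\
\min\{\eps^{-d/2},\ \eps^{-1}\kappa^{(d-3)/2}\},&d\geq4.
\end{cases}
\end{equation}
In this range the contrast does not enter the rank in two dimensions, and it enters at most logarithmically in three. If $\kappa=\eps^{-2}$, for instance, the better of \eqref{eq:known} and $\eps^{-d/2}$ is $\eps^{-1}$ for $d=2$ and $\eps^{-3/2}$ for $d=3$. The true orders are $\eps^{-1/2}$ and $\eps^{-1}|\log\eps|$. For $\eps\leq\kappa^{-2}$, on the other hand, our upper bound has the known order \eqref{eq:known}.

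We obtain equally sharp results for the norm used in \cite{BH,Be}, which is uniform in $x$ and $L^2$ in $y$. For $d=3$ and $\eps^2\kappa>1$, for example, an absolute error $\eps$ in this norm costs
\[
k\sim\min\{\eps^{-6},\ \eps^{-2}\log^2(\e\eps\sqrt\kappa)\}.
\]
For the relative error, the worst-case rank is exactly of the order \eqref{eq:known}. Consequently, \eqref{eq:claim} is false for general coefficients; the faulty step is identified at the end of Sect.~\ref{sec:low}. All upper bounds hold without regularity assumptions on $\Omega$ or $A$. The lower bounds are attained on a fixed box by scalar two-valued coefficients, which depend on $\eps$ and $\kappa$.

The main tool is a pointwise estimate for $\cL$-harmonic functions with a free frequency parameter. Its proof combines the De Giorgi iteration with selected spheres of Bella and Sch\"affner~\cite{BS1,BS2} with a frequency splitting in the manner of Brezis and Gallouet~\cite{BG}. Exponential convergence is obtained from a trace argument of Li~\cite{Li}. The lower bounds use thin, highly conducting fibres. Such fibres are known to cause non-local effects in homogenization~\cite{BB}, and they also appear in counterexamples of regularity theory~\cite{AAKT}.

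Sect.~\ref{sec:hmat} fixes the setting and the error measures. The pointwise estimate and the approximation spaces are the subject of Sect.~\ref{sec:reg}. They are applied to Green's function in Sect.~\ref{sec:sep}, which contains the upper bounds (Theorem~\ref{thm:main}). The matching lower bounds (Theorem~\ref{thm:low}) are proved in Sect.~\ref{sec:low}. Two auxiliary inequalities are deferred to the Appendix.

\section{Hierarchical matrices and Green's function}\label{sec:hmat}
A hierarchical matrix stores low-rank approximations of those blocks whose rows and columns belong to well-separated parts of $\Omega$. We study a single block of the continuous solution operator.

\subsection{Admissible blocks}
Two domains $D_1,D_2\subset\Omega$ are called \emph{admissible} if
\begin{equation}\label{eq:adm}
\rho:=\max\{\diam D_1,\diam D_2\}\leq\eta\dist(D_1,D_2)
\end{equation}
with a given parameter $\eta>0$. The associated block is
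\[
T:L^2(D_2)\to L^2(D_1),\qquad Tf:=(\cL^{-1}f)|_{D_1}.
\]
Functions on $\Omega$ or on its subsets are always extended by zero. The singular values of a compact operator are denoted by $s_1\geq s_2\geq\dots$ and its Hilbert--Schmidt norm by $\norm{\cdot}_{\HS}$.

Let $x\in\Omega$ and let $f\in L^2(\Omega)$ vanish in a ball $B_r(x)$. By the De Giorgi--Nash theorem \cite[Ch.~8]{GT}, $\cL^{-1}f$ is continuous near $x$, and its value at $x$ is a bounded functional of $f$. Away from the pole, Green's function is the representative of this functional:
\[
(\cL^{-1}f)(x)=\int_\Omega G(x,y)f(y)\ud y,\qquad G(x,\cdot)\in L^2(\Omega\setminus B_r(x)).
\]
Since $\cL^{-1}$ is symmetric, it follows that
\begin{equation}\label{eq:weak}
g_x^\delta:=\cL^{-1}\bigl(|B_\delta|^{-1}1_{B_\delta(x)}\bigr)\rightharpoonup G(x,\cdot)\quad\text{in }L^2(\Omega\setminus B_r(x))\text{ as }\delta\to0.
\end{equation}

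\subsection{Error measures}
Let $G_k$ be of the form \eqref{eq:sep} with $v_i\in L^2(D_2)$, and let $T_k$ be the operator with kernel $G_k$. We use the two absolute errors
\[
E_1:=\lambda\rho^{-2}\norm{T-T_k}_{L^2(D_2)\to L^2(D_1)},\qquad
E_2:=\lambda\rho^{d/2-2}\sup_{x\in D_1}\norm{G(x,\cdot)-G_k(x,\cdot)}_{L^2(D_2)},
\]
where $u_i\in L^2(D_1)$ is required for $E_1$. The relative error $E_3$ is the one considered in~\cite{Be}. It is the smallest number such that
\[
\norm{G(x,\cdot)-G_k(x,\cdot)}_{L^2(D_2)}\leq E_3\norm{G(x,\cdot)}_{L^2(\hat D_2)}\quad\text{for all }x\in D_1,
\]
where $\hat D_2:=\{y\in\Omega:2\eta\dist(y,D_2)\leq\diam D_2\}$. All three quantities are invariant under dilations and under multiplication of $A$ by a constant. From now on we therefore assume that $\lambda=1$.

\section{Interior regularity and weighted norms}\label{sec:reg}
We equip $H_0^1(\Omega)$ with the inner product $a(u,v):=\int_\Omega\nabla v^TA\nabla u\ud x$ and the corresponding norm $\norm{\cdot}_a$. For an open set $U\subset\R^d$, let $H(U)$ be the closure of the set of those $\fie\in H_0^1(\Omega)$ whose support is a compact subset of $U$. Its orthogonal complement
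\[
X(U):=\{u\in H_0^1(\Omega):a(u,\fie)=0\text{ for all }\fie\in H(U)\}
\]
consists of functions that are $\cL$-harmonic in $U\cap\Omega$. The set $U$ may intersect $\partial\Omega$, and $X(U)\subset X(U')$ for $U'\subset U$. Point values of $u\in X(U)$ refer to the representative that is continuous in $U\cap\Omega$ and zero outside $\Omega$.

\subsection{Pointwise estimates}
In this subsection $B_r:=B_r(0)$, and all constants depend on $d$ only. As in~\cite{BS1}, we use a Caccioppoli inequality that involves only a chosen set of spheres.

\begin{lem}\label{lem:cacc}
Let $u\in X(B_1)$, $m\geq0$, and $v:=(u-m)_+$. If $0<r<r'<1$ and $F\subset(r,r')$ has positive measure, then
\[
\norm{v}^2_{H^1(B_r)}\leq\frac{C\kappa}{|F|^2}\int_F\norm{v}^2_{L^2(\partial B_t)}\ud t.
\]
\end{lem}
\begin{proof}
The Lipschitz function $\xi(x):=|F\cap(|x|,\infty)|/|F|$ equals one in $B_r$ and vanishes outside $B_{r'}$. It satisfies $|\nabla\xi(x)|=1_F(|x|)/|F|$ almost everywhere. Because $m\geq0$, we have $\xi^2v\in H(B_1)$. Hence
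\[
0=a(u,\xi^2v)=a(v,\xi^2v)=a(\xi v,\xi v)-\int_\Omega v^2\,\nabla\xi^TA\nabla\xi\ud x.
\]
This gives $\norm{\nabla(\xi v)}_{L^2}^2\leq\kappa\norm{v\nabla\xi}_{L^2}^2$. The assertion follows from Friedrichs' inequality for $\xi v\in H_0^1(B_1)$.
\end{proof}

For $1\leq\nu\leq\Lambda$ define
\[
\gamma(\nu,\Lambda):=\begin{cases}1/\nu,&d=2,\\ \log(\e\Lambda/\nu),&d=3,\\ \Lambda^{d-3},&d\geq4,\end{cases}
\]
and abbreviate $\gamma(\mu):=\gamma(\mu,\sqrt\kappa)$. For $1\leq\mu'\leq\mu\leq\sqrt\kappa$ one has
\begin{equation}\label{eq:gam}
\gamma(\mu')\leq\frac{\mu}{\mu'}\gamma(\mu),\qquad\mu^2\gamma(\mu)\geq1,\qquad\gamma(\sqrt\kappa)=\kappa^{(d-3)/2}.
\end{equation}

\begin{lem}\label{lem:sup}
Let $1\leq\mu\leq\sqrt\kappa$. Then every $u\in X(B_1)$ satisfies
\[
\sup_{B_{1/2}}u^2\leq C\gamma(\mu)\bigl(\norm{\nabla u}^2_{L^2(B_1)}+\mu^2\norm{u}^2_{L^2(B_1)}\bigr).
\]
\end{lem}
\begin{proof}
Denote the expression in parentheses by $E$, and let $r_j:=\frac12+2^{-j-2}$. We construct levels $0=m_0\leq m_1\leq\dots$ such that $v_j:=(u-m_j)_+$ satisfies
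\begin{equation}\label{eq:ind}
\norm{v_j}^2_{H^1(B_{r_j})}\leq4^{-dj}E.
\end{equation}
For $j=0$ this is clear. Suppose that it holds for some $j$, and set
\[
\nu_j:=\max\{1,2^{-dj}\mu\},\qquad\Lambda_j:=M2^j\sqrt\kappa
\]
with a constant $M\geq1$ to be fixed below. From \eqref{eq:ind} and $0\leq v_j\leq|u|$ we obtain
\[
\int_{B_{r_j}}|\nabla v_j|^2+\nu_j^2v_j^2\ud x\leq\norm{v_j}^2_{H^1(B_{r_j})}+4^{-dj}\mu^2\norm{u}^2_{L^2(B_1)}\leq2\cdot4^{-dj}E.
\]
Let $S$ be the unit sphere and $w_t:=v_j(t\,\cdot)|_S$. By Fubini's theorem and Chebyshev's inequality, there is a set $F\subset(r_{j+1},r_j)$ with $|F|\geq2^{-j-4}$ such that, for all $t\in F$, we have $w_t\in H^1(S)$ and
\[
\norm{\nabla_Sw_t}^2_{L^2(S)}+\nu_j^2\norm{w_t}^2_{L^2(S)}\leq C_12^j4^{-dj}E.
\]
With the constant $C_0$ from Lemma~\ref{lem:sphere} (see Appendix), define
\[
\Delta_j:=\bigl(C_0C_1\gamma(\nu_j,\Lambda_j)2^j4^{-dj}E\bigr)^{1/2},\qquad m_{j+1}:=m_j+\Delta_j.
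\]
Then $v_{j+1}=(v_j-\Delta_j)_+$, and Lemma~\ref{lem:sphere} shows that
\[
\norm{v_{j+1}}^2_{L^2(\partial B_t)}\leq\Lambda_j^{-2}C_12^j4^{-dj}E,\qquad t\in F.
\]
Lemma~\ref{lem:cacc} now gives
\[
\norm{v_{j+1}}^2_{H^1(B_{r_{j+1}})}\leq C\kappa4^j\Lambda_j^{-2}4^{-dj}E=CM^{-2}4^{-dj}E,
\]
where $C$ is independent of $M$ and $j$. Choosing $M=M(d)$ large enough, we obtain \eqref{eq:ind} for $j+1$.

It remains to sum the increments. The quotient $\gamma(\nu_j,\Lambda_j)/\gamma(\mu)$ is bounded by $2^{2j}$ if $d=2$, by $C(1+j)$ if $d=3$, and by $C2^{(d-3)j}$ if $d\geq4$. In each case it is at most $C2^{dj}$. Hence $\Delta_j^2\leq C2^{(1-d)j}\gamma(\mu)E$, and
\[
m_\infty:=\sum_{j\geq0}\Delta_j\leq C\sqrt{\gamma(\mu)E}.
\]
By \eqref{eq:ind}, the function $(u-m_\infty)_+$ vanishes in $B_{1/2}$. The same argument applies to $-u$.
\end{proof}

After scaling, Lemma~\ref{lem:sup} yields
\begin{equation}\label{eq:pw}
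u(x)^2\leq C\gamma(\mu)r^{-d}\bigl(r^2\norm{\nabla u}^2_{L^2(B_r(x))}+\mu^2\norm{u}^2_{L^2(B_r(x))}\bigr),\qquad u\in X(B_r(x)).
\end{equation}
We apply this on $B_{r/2}(x)$ with $\mu=\sqrt\kappa$, and we bound the gradient by Lemma~\ref{lem:cacc} for $\pm u$ with $m=0$ and $F=(\frac12,\frac34)$. The result is the mean value inequality
\begin{equation}\label{eq:mv}
u(x)^2\leq C\kappa^{(d-1)/2}r^{-d}\norm{u}^2_{L^2(B_r(x))},\qquad u\in X(B_r(x)).
\end{equation}

\begin{rem}
For $d\geq4$, inequality \eqref{eq:mv} is due to Bella and Sch\"affner \cite[Prop.~1]{BS2}, and Lemma~\ref{lem:sup} is contained in their proof. For $d=3$ they obtain \eqref{eq:mv} with an arbitrarily small loss in the exponent. Our results for $d\leq3$ require the exact dependence on both $\mu$ and $\kappa$.
\end{rem}

\subsection{Finite-dimensional approximation spaces}
Let $K\subset\R^d$ be an open set with $\diam K\leq1$, and let $K_\sigma:=\{x\in\R^d:\dist(x,K)<\sigma\}$ for $\sigma>0$. Constants may now depend on $d$ and $\sigma$. We construct subspaces of small codimension whose elements are small on $K$. Their orthogonal complements will serve as approximation spaces.

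We use the following standard fact. Let $J$ be a linear map from a Hilbert space to functions on $U$ such that $|(Ju)(x)|\leq\Phi(x)\norm{u}$ for all $x$ and $u$. Then $\sum_i|(Je_i)(x)|^2\leq\Phi(x)^2$ for every orthonormal system $(e_i)$, so that, as an operator into $L^2(U)$,
\begin{equation}\label{eq:hs}
\norm{J}_{\HS}\leq\norm{\Phi}_{L^2(U)}.
\end{equation}

\begin{lem}\label{lem:count}
For $1\leq\mu\leq\sqrt\kappa$ there is a closed subspace $Z\subset X(K_\sigma)$ of codimension at most $C\mu^2\gamma(\mu)$ such that
\[
\norm{u}_{L^2(K_{\sigma/2})}\leq C\mu^{-1}\norm{u}_a\quad\text{for all }u\in Z.
\]
\end{lem}
\begin{proof}
Let $U:=K_\sigma$ and fix a ball of radius $1+\sigma$ containing $U$. The functions in $X(U)$ with vanishing mean over this ball form a closed subspace $X_0$ of codimension at most one. Poincar\'e's inequality gives $\norm{u}_{L^2(U)}\leq C\norm{u}_a$ on $X_0$. With $\delta(x):=\min\{1,\dist(x,\R^d\setminus U)\}$, we equip $X_0$ with the weighted Hilbert norm
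\[
\norm{u}_\mu^2:=\norm{u}_a^2+\norm{Ju}^2_{L^2(U)},\qquad Ju:=\mu\delta^du.
\]
Let $x\in U$ and $\mu_x:=\max\{1,\mu\delta(x)^d\}$. On the ball $B:=B_{\delta(x)/2}(x)$ we have $\delta\geq\delta(x)/2$, and therefore
\[
\mu_x^2\norm{u}^2_{L^2(B)}\leq\norm{u}^2_{L^2(U)}+C\norm{Ju}^2_{L^2(U)}\leq C\norm{u}_\mu^2.
\]
Estimate \eqref{eq:pw} on $B$ with the parameter $\mu_x$, followed by \eqref{eq:gam}, shows that
\[
u(x)^2\leq C\gamma(\mu_x)\delta(x)^{-d}\norm{u}_\mu^2\leq C\gamma(\mu)\delta(x)^{-2d}\norm{u}_\mu^2.
\]
By \eqref{eq:hs}, the operator $J:(X_0,\norm{\cdot}_\mu)\to L^2(U)$ satisfies $\norm{J}^2_{\HS}\leq C\mu^2\gamma(\mu)$. Thus at most $2C\mu^2\gamma(\mu)$ of its singular values exceed $2^{-1/2}$. Let $Z$ be the orthogonal complement in $X_0$ of the corresponding singular vectors. For $u\in Z$ we have $2\norm{Ju}^2_{L^2(U)}\leq\norm{u}_\mu^2$, that is, $\norm{Ju}_{L^2(U)}\leq\norm{u}_a$. The assertion follows because $\delta\geq\min\{1,\sigma/2\}$ on $K_{\sigma/2}$.
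\end{proof}

The next lemma is an $L^2$-counterpart of the energy estimate in~\cite{HMP}. We derive it from \eqref{eq:mv} by the trace argument of~\cite{Li}, which avoids the logarithm of $\kappa$ that a change of norms would produce. Let $\overline X(K_\sigma)$ denote the closure in $L^2(K_\sigma)$ of the restrictions of the functions in $X(K_\sigma)$.

\begin{lem}\label{lem:exp}
For every real $\ell\geq1$ there is a closed subspace $Y\subset\overline X(K_\sigma)$ of codimension at most $C\kappa^{(d-1)/2}\ell^{d-1}$ such that
\[
\norm{u}_{L^2(K_{\sigma/2})}\leq\e^{-\ell}\norm{u}_{L^2(K_\sigma)}\quad\text{for all }u\in Y.
\]
\end{lem}
\begin{proof}
Cover $K_{\sigma/2}$ by $N\leq C$ balls $B_r(z)$ with $r:=\sigma/4$ and $z\in K_{\sigma/2}$, and let $p:=\lceil\ell+\log N\rceil$. Fix one of the centres $z$ and set $r_i:=r(1+i/p)$, $i=0,\dots,p$. Let $\overline X_i$ be the closure in $L^2(B_{r_i}(z))$ of the restrictions of $X(K_\sigma)$, and let $J_i:\overline X_i\to\overline X_{i-1}$ be the restriction operator. Inequality \eqref{eq:mv} extends to these closures. Together with \eqref{eq:hs} it gives
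\[
\norm{J_i}^2_{\HS}\leq C\kappa^{(d-1)/2}\int_{B_{r_{i-1}}(z)}(r_i-|x-z|)^{-d}\ud x\leq C\kappa^{(d-1)/2}p^{d-1}=:q.
\]
Horn's inequality~\cite{Ho} states that $\prod_{j\leq n}s_j(PP')\leq\prod_{j\leq n}s_j(P)s_j(P')$ for compact operators $P,P'$. Combining it with the inequality between the geometric and the arithmetic mean, we obtain
\[
s_n(J_1\cdots J_p)\leq\prod_{i=1}^p\Bigl(\prod_{j=1}^ns_j(J_i)\Bigr)^{1/n}\leq(q/n)^{p/2}\leq\e^{-p}\quad\text{for }n:=\lceil\e^2q\rceil.
\]
Hence $n-1$ continuous linear conditions on $u\in\overline X(K_\sigma)$ ensure that $\norm{u}_{L^2(B_r(z))}\leq\e^{-p}\norm{u}_{L^2(K_\sigma)}$. The space $Y$ is obtained by imposing these conditions for all $N$ balls.
\end{proof}

\begin{thm}\label{thm:space}
\begin{enumerate}
\item[(i)] For $1\leq\mu\leq\sqrt\kappa$ there is a closed subspace of $X(K_\sigma)$ of codimension at most $C\mu^2\gamma(\mu)$ on which
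\[
\norm{u}_{L^2(K)}\leq C\mu^{-1}\norm{u}_a,\qquad\sup_K|u|\leq C\gamma(\mu)^{1/2}\norm{u}_a.
\]
\item[(ii)] For $\ell\geq1$ there is a closed subspace of $X(K_\sigma)$ of codimension at most $C\kappa^{(d-1)/2}\ell^{d-1}$ on which
\[
\norm{u}_{L^2(K)}\leq C\e^{-\ell}\kappa^{-1/2}\norm{u}_a,\qquad\sup_K|u|\leq C\e^{-\ell}\kappa^{(d-3)/4}\norm{u}_a.
\]
\end{enumerate}
\end{thm}
\begin{proof}
For (i), take the space $Z$ from Lemma~\ref{lem:count} and apply \eqref{eq:pw} with $r=\sigma/2$ at each $x\in K$.

For (ii), take $Z$ with $\mu=\sqrt\kappa$. By \eqref{eq:gam}, its codimension is at most $C\kappa^{(d-1)/2}$. Let $Y$ be the space from Lemma~\ref{lem:exp} with $\sigma/2$ in place of $\sigma$. Every $u\in Z$ with $u|_{K_{\sigma/2}}\in Y$ satisfies
\[
\norm{u}_{L^2(K_{\sigma/4})}\leq\e^{-\ell}\norm{u}_{L^2(K_{\sigma/2})}\leq C\e^{-\ell}\kappa^{-1/2}\norm{u}_a.
\]
The pointwise bound follows from \eqref{eq:mv} with $r=\sigma/4$.
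\end{proof}

\section{Separable approximation of Green's function}\label{sec:sep}
For comparison we first state the result behind \eqref{eq:known}. It is not used in our proofs.

\begin{thm}[{Hauck, Ma, and Peterseim \cite[Thm.~1]{HMP}}]\label{thm:old}
Let $\omega=(-r,r)^d$, $\omega^*=(-3r,3r)^d\subset\Omega$, and $k+1\geq2(3^d-1)$. The set of $\cL$-harmonic functions of unit energy on $\omega^*$ has, in the energy seminorm of $\omega$, Kolmogorov $k$-width at most $\exp(-c\kappa^{-1/2}(k+1)^{1/(d-1)})$ with an absolute constant $c>0$.
\end{thm}

This bound begins to decay only when $k$ reaches the order $\kappa^{(d-1)/2}$. Theorem~\ref{thm:space}(i) describes the smaller values of $k$. To state the resulting ranks, we introduce the thresholds
\[
\tau_1:=\kappa^{-1},\qquad\tau_2:=\kappa^{(d-5)/4},\qquad\tau_3:=1.
\]
Let $0<\eps\leq1$ and $i\in\{1,2,3\}$. If $\eps\leq\tau_i$, we set
\[
R_i(\eps,\kappa):=\kappa^{(d-1)/2}\log^{d-1}(\e\tau_i/\eps).
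\]
If $\eps>\tau_i$, then $R_i(\eps,\kappa)$ is defined by Table~\ref{tab:R}. The latter case does not occur for $i=3$, nor for $i=2$ and $d\geq5$.

\begin{table}[htb]
\centering
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{c|cc}
&$R_1(\eps,\kappa)$&$R_2(\eps,\kappa)$\\\hline
$d=2$&$\eps^{-1/2}$&$\eps^{-2/3}$\\
$d=3$&$\min\{\eps^{-3/2},\,\eps^{-1}\log(\e\eps\kappa)\}$&$\min\{\eps^{-6},\,\eps^{-2}\log^2(\e\eps\sqrt\kappa)\}$\\
$d\geq4$&$\min\{\eps^{-d/2},\,\eps^{-1}\kappa^{(d-3)/2}\}$&$\eps^{-2}\kappa$\quad($d=4$)
\end{tabular}
\caption{The rank in the high-contrast range $\tau_i<\eps\leq1$.}\label{tab:R}
\end{table}

The two definitions agree at $\eps=\tau_i$, and $\eps\mapsto\eps^{d+6}R_i(\eps,\kappa)$ is non-decreasing in both ranges. Therefore
\begin{equation}\label{eq:doub}
R_i(t\eps,\kappa)\leq t^{-d-6}R_i(\eps,\kappa),\qquad0<t\leq1.
\end{equation}
From now on, the constants $c,C>0$ depend only on $d$ and $\eta$.

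\begin{thm}\label{thm:main}
Let $\Omega\subset\R^d$, $d\geq2$, be a bounded domain, let $A$ satisfy \eqref{eq:op}, and let $D_1,D_2\subset\Omega$ satisfy \eqref{eq:adm}. For each $i\in\{1,2,3\}$ and $0<\eps\leq1$ there is a separable approximation $G_k$ with
\[
E_i\leq\eps\qquad\text{and}\qquad k\leq CR_i(\eps,\kappa).
\]
For $i=3$, condition \eqref{eq:adm} may be weakened to $\diam D_2\leq\eta\dist(D_1,D_2)$.
\end{thm}
\begin{proof}
By \eqref{eq:doub} it is enough to achieve $E_i\leq C\eps$. Let $\sigma:=1/(2\eta)$.

\emph{The relative error.} We scale such that $\diam D_2=1$ and put $K:=D_2$. Every $x\in D_1$ has distance at least $\sigma$ from $K_\sigma$, so that $g_x^\delta\in X(K_\sigma)$ for small $\delta$. Since closed subspaces are weakly closed, \eqref{eq:weak} implies $G(x,\cdot)\in\overline X(K_\sigma)$. Take $Y$ from Lemma~\ref{lem:exp} with $\ell=\log(\e/\eps)$, and let $G_k(x,\cdot)$ be the $L^2(K_\sigma)$-orthogonal projection of $G(x,\cdot)$ onto the complement of $Y$ in $\overline X(K_\sigma)$. The remainder lies in $Y$, and its norm is at most $\norm{G(x,\cdot)}_{L^2(K_\sigma)}$. As $K_\sigma\cap\Omega\subset\hat D_2$, we obtain $E_3\leq\eps$.

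\emph{Reduction of the absolute errors.} Now we scale such that $\rho=1$. The neighbourhoods $U_j:=(D_j)_\sigma$, $j=1,2$, are disjoint. Hence we have the $a$-orthogonal decomposition
\[
H_0^1(\Omega)=H(U_1)\oplus H(U_2)\oplus X,\qquad X:=X(U_1)\cap X(U_2).
\]
Let $Z\subset X$ be a closed subspace of codimension $k$, and suppose that
\[
\norm{z}_{L^2(D_j)}\leq\beta_2\norm{z}_a\quad(j=1,2),\qquad\sup_{D_1}|z|\leq\beta_\infty\norm{z}_a\qquad\text{for all }z\in Z.
\]
With an $a$-orthonormal basis $v_1,\dots,v_k$ of the orthogonal complement of $Z$ in $X$, define $G_k(x,y):=\sum_{j=1}^kv_j(x)v_j(y)$. For $f\in L^2(D_2)$, the function $u:=\cL^{-1}f$ is orthogonal to $H(U_1)$, and $a(u,v_j)=(f,v_j)_{L^2}$. Therefore
\[
u=u'+\sum_{j=1}^k(f,v_j)_{L^2}\,v_j+z,\qquad u'\in H(U_2),\ z\in Z.
\]
Since $u'$ vanishes in $U_1$, we have $(T-T_k)f=z$ in $D_1$. Moreover, $\norm{z}_a^2=a(u,z)=(f,z)_{L^2}$ shows that $\norm{z}_a\leq\beta_2\norm{f}_{L^2}$. It follows that
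\begin{equation}\label{eq:red}
E_1\leq\beta_2^2,\qquad E_2\leq\beta_2\beta_\infty.
\end{equation}
Unless stated otherwise, $Z$ will be the intersection of the spaces that Theorem~\ref{thm:space} provides for $K=D_1$ and $K=D_2$.

\emph{The range $\eps\leq\tau_i$, $i=1,2$.} Theorem~\ref{thm:space}(ii) with $\ell=\log(\e\tau_i/\eps)$ and \eqref{eq:red} give $k\leq CR_i$ and $E_i\leq C\e^{-2\ell}\tau_i\leq C\eps$.

\emph{The error $E_1$ for $\eps>\tau_1$.} Theorem~\ref{thm:space}(i) with $\mu=\eps^{-1/2}$ gives $E_1\leq C\eps$ and $k\leq C\eps^{-1}\gamma(\eps^{-1/2})$. Alternatively, cover $D_1\cup D_2$ by at most $C\eps^{-d/2}$ cubes of a grid of width $\sqrt\eps$, and let $Z$ consist of the functions in $X$ with vanishing mean on each cube. Then $\beta_2\leq C\sqrt\eps$ by Poincar\'e's inequality. The better of the two choices has rank at most $CR_1$.

\emph{The error $E_2$ for $\eps>\tau_2$.} Theorem~\ref{thm:space}(i) gives $E_2\leq C\gamma(\mu)^{1/2}/\mu$ with $k\leq C\mu^2\gamma(\mu)$. We choose
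\[
\mu:=\eps^{-2/3}\quad(d=2),\qquad\mu:=\eps^{-1}\log^{1/2}(\e\eps\sqrt\kappa)\quad(d=3),\qquad\mu:=\eps^{-1}\kappa^{1/4}\quad(d=4).
\]
These numbers lie in $[1,\sqrt\kappa]$; for $d=3$ this follows from $\log(\e t)\leq t$, $t\geq1$. For $d=3$ we also have $\gamma(\mu)\leq\log(\e\eps\sqrt\kappa)$. Hence $E_2\leq C\eps$, and the rank is bounded by $C\eps^{-2/3}$, $C\eps^{-2}\log^2(\e\eps\sqrt\kappa)$, and $C\eps^{-2}\kappa$, respectively.

It remains to prove the bound $C\eps^{-6}$ for $d=3$. Let $g:=g_x^\delta\geq0$ and $g_t:=\min\{g,t\}$ for $t>0$. Then $\norm{\nabla g_t}_{L^2}^2\leq a(g,g_t)\leq t$, and Sobolev's inequality yields $|\{g>t\}|\leq t^{-6}\norm{g_t}_{L^6}^6\leq Ct^{-3}$. Consequently,
\[
\norm{g-g_t}^2_{L^2}=2\int_t^\infty(s-t)\,|\{g>s\}|\ud s\leq C/t.
\]
Let $V\subset L^2(D_2)$ be the space of piecewise constant functions on a grid of width $\eps^2$, so that $\dim V\leq C\eps^{-6}$. Poincar\'e's inequality for $g_t$ with $t=\eps^{-2}$ gives
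\[
\dist_{L^2(D_2)}(g,V)\leq C\eps^2t^{1/2}+Ct^{-1/2}\leq C\eps.
\]
By \eqref{eq:weak} and weak lower semicontinuity, the same bound holds for $G(x,\cdot)$. We take for $G_k(x,\cdot)$ its orthogonal projection onto $V$.
\end{proof}

\section{Lower bounds}\label{sec:low}
We now show that none of the bounds in Theorem~\ref{thm:main} can be improved by more than a constant. Given $\eta$, let $b:=\max\{1,\sqrt d/(2\eta)\}$, $L:=b+2$, $Q:=(0,1)^{d-1}$, and
\begin{equation}\label{eq:geo}
\Omega:=(-L,L)\times Q,\qquad D_1:=(-b-1,-b)\times Q,\qquad D_2:=(b,b+1)\times Q.
\end{equation}
These domains satisfy \eqref{eq:adm} with $\rho=\sqrt d$. We write $x=(x_1,x')$ and $f^*(x):=f(-x_1,x')$. All coefficients have the form $A=\alpha I$ with $\alpha^*=\alpha$. If $(f^*,Tf)_{L^2}\geq\theta\norm{f}^2_{L^2}$ holds on an $n$-dimensional subspace of $L^2(D_2)$, then $s_n(T)\geq\theta$.

\subsection{Parallel fibres}
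\begin{lem}\label{lem:fib}
For $\kappa\geq1$ and $n\in\N$ there is a coefficient $\alpha$ with the values $1$ and $\kappa$ such that
\[
s_n(T)\geq\frac c\kappa\exp\bigl(-C_2\kappa^{-1/2}n^{1/(d-1)}\bigr),\qquad
\norm{\cL^{-1}}_{L^2(\Omega)\to L^2(\Omega)}\leq C\bigl(\kappa^{-1}+n^{-2/(d-1)}\bigr).
\]
\end{lem}
\begin{proof}
Divide $Q$ into cubes $Q'$ of side length $h:=1/\lceil n^{1/(d-1)}\rceil$, and let $Q''\subset Q'$ be the concentric cube of side length $h/2$. Put $\alpha=\alpha(x'):=\kappa$ on the cubes $Q''$ and $\alpha:=1$ elsewhere. Let $v\in H_0^1(\Omega)$. On each cross-section we have
\[
\norm{v}^2_{L^2(Q')}\leq C\norm{v}^2_{L^2(Q'')}+Ch^2\norm{\nabla'v}^2_{L^2(Q')}.
\]
Friedrichs' inequality in $x_1$ on the fibres $(-L,L)\times Q''$ then gives $\norm{v}^2_{L^2(\Omega)}\leq C(\kappa^{-1}+h^2)\norm{v}_a^2$. This is the second assertion.

Let $0<\nu_1^2\leq\nu_2^2\leq\dots$ be the Dirichlet eigenvalues of $-\operatorname{div}'(\alpha\nabla'\psi)=\nu^2\alpha\psi$ in $Q$, with eigenfunctions satisfying $\int_Q\alpha\psi_i\psi_j\ud x'=\delta_{ij}$. For each cube $Q'$ choose a function that is supported in $Q'$, equals one on $Q''$, and has gradient at most $C/h$. These are at least $n$ functions with disjoint supports, and their Rayleigh quotients are at most $C/(\kappa h^2)$. Hence
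\begin{equation}\label{eq:nu}
\nu_n\leq C\kappa^{-1/2}n^{1/(d-1)}.
\end{equation}

Expanding $\cL^{-1}f=\sum_ju_j(x_1)\psi_j(x')$ leads to $-u_j''+\nu_j^2u_j=\int_Qf\psi_j\ud x'$ with $u_j(\pm L)=0$. For $s,t>0$, Green's function of this one-dimensional problem has the value $p_j(s)p_j(t)$ at $(-s,t)$, where
\[
p_j(t):=\frac{\sinh(\nu_j(L-t))}{\sqrt{\nu_j\sinh(2\nu_jL)}}.
\]
Therefore $(f^*,Tf)_{L^2}=\sum_j(f,p_j\otimes\psi_j)^2_{L^2(D_2)}$. From $s\leq\sinh s\leq s\e^s$ we see that $p_j^2\geq\e^{-2L\nu_j}/(2L)$ on $(b,b+1)$. Since $\alpha\leq\kappa$, the map $W:\R^n\to L^2(D_2)$, $W\zeta:=\sum_{j\leq n}\zeta_j\,p_j\otimes\psi_j$, satisfies
\[
\norm{W\zeta}^2_{L^2(D_2)}\geq\frac1\kappa\sum_{j\leq n}\zeta_j^2\int_b^{b+1}p_j^2\ud t\geq\theta|\zeta|^2,\qquad\theta:=\frac{\e^{-2L\nu_n}}{2L\kappa}.
\]
For $f$ in the $n$-dimensional range of $W$ it follows that $(f^*,Tf)_{L^2}\geq|W^*f|^2\geq\theta\norm{f}^2_{L^2}$, where $W^*$ is the adjoint of $W$. Together with \eqref{eq:nu} this proves the first assertion.
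\end{proof}

\subsection{Balls joined by thin wires}
For $d\geq3$ the high-contrast range needs a different coefficient. We place about $n$ conducting balls in $D_2$ and join each of them to its mirror image in $D_1$ by a separate wire. The wires are just thick enough to carry more current than is lost to the background.

\begin{lem}\label{lem:wire}
Let $d\geq3$ and $n\in\N$ with $\mu:=n^{1/(d-1)}\leq\sqrt\kappa$. Then there is a coefficient $\alpha$ with the values $1$ and $\kappa$ such that
\[
s_n(T)\geq c\min\{n^{-2/d},\ \gamma(\mu)/n\}.
\]
\end{lem}
\begin{proof}
We shall fix a large constant $M$ and then a small constant $c_0$, both depending only on $d$ and $\eta$. If $\mu>c_0\sqrt\kappa$, then $\gamma(\mu)/n\leq C/\kappa$, and Lemma~\ref{lem:fib} gives the assertion. So let $\mu\leq c_0\sqrt\kappa$. Put
\[
q:=\lceil\mu^{1/d}\rceil,\quad m:=q^{d-1},\quad N:=m^d,\quad H:=\frac1m=N^{-1/d},\quad h:=\frac Hq=N^{-1/(d-1)}.
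\]
Then $n\leq N\leq Cn$. The radius of the wires is
\[
r:=M\kappa^{-1/2}\quad(d=3),\qquad r:=\max\bigl\{M\kappa^{-1/2},\ \tfrac1{32}H^{(d-2)/(d-3)}\bigr\}\quad(d\geq4).
\]
We have $h\geq c/\mu$ and, for $d\geq4$, $H^{(d-2)/(d-3)}\leq H^{d/(d-1)}=h$. Hence, given $M$, we can choose $c_0$ such that $r\leq h/32$.

\emph{The coefficient.} We divide $Q$ into $m^{d-1}$ cubes of side length $H$ and describe the construction over $(0,H)^{d-1}$. It is copied to the other cubes by translation. Enumerate the points of
\[
\tfrac H8(1,\dots,1)+\tfrac h8\{1,\dots,q\}^{d-1}\subset(\tfrac H8,\tfrac H4]^{d-1}
\]
as $z_1,\dots,z_m$ such that their first component, which is the coordinate $x_2$, is non-increasing. Let $t_j:=b+(j-\frac12)H$. The path $\Gamma_j$ consists of a long segment from $(0,z_j)$ to $(t_j,z_j)$, followed by a short segment in the direction of $x_2$. It ends at the point $y_j$ with $x_2=3H/4$.

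Let $i<j$. The two long segments have distance at least $h/8$. The short segment of $\Gamma_j$ has distance at least $H$ from $\Gamma_i$, as one sees from the coordinate $x_1$. The short segment of $\Gamma_i$ has distance at least $h/8$ from the long segment of $\Gamma_j$: either $z_i$ and $z_j$ differ in one of the coordinates $x_3,\dots,x_d$, or the coordinate $x_2$ of $z_j$ is smaller than that of $z_i$ by at least $h/8$. Finally, each end point has distance at least $H/2$ from the other paths. Hence the sets
\[
W_j:=\{x:\dist(x,\Gamma_j)<h/16\}\cup B_{H/16}(y_j)
\]
are pairwise disjoint. They lie over $(0,H)^{d-1}$.

After translation we have $N$ disjoint sets of this kind, numbered by $j=1,\dots,N$. Let $\Omega^+:=\Omega\cap\{x_1>0\}$ and
\[
P_j:=B_{H/32}(y_j)\subset D_2,\qquad\Sigma_j:=\{x\in\Omega^+:\dist(x,\Gamma_j)<r\}\cup P_j.
\]
We set $\alpha:=\kappa$ on the conductors $\Sigma_j$ and on their mirror images, and $\alpha:=1$ elsewhere.

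\emph{Reflection.} Let $f\in L^2(D_2)$. The function $\cL^{-1}(f+f^*)$ is even in $x_1$, and $\cL^{-1}(f-f^*)$ is odd. In $\Omega^+$ they solve $\cL u=f$ with a Neumann and a Dirichlet condition on $\{x_1=0\}$, respectively. The variational characterization of these two solutions gives
\begin{equation}\label{eq:refl}
2(f^*,Tf)_{L^2}=\sup_{v\in H_0^1(\Omega)|_{\Omega^+}}\frac{(f,v)^2_{L^2}}{a^+(v)}-\sup_{v\in H_0^1(\Omega^+)}\frac{(f,v)^2_{L^2}}{a^+(v)},
\end{equation}
where $a^+(v):=\int_{\Omega^+}\alpha|\nabla v|^2\ud x$ and $v\neq0$. We consider $f=\sum_j\zeta_j|P_j|^{-1}1_{P_j}$ with $\zeta\in\R^N$. For these functions $\norm{f}^2_{L^2}\leq CN|\zeta|^2$.

\emph{The first supremum.} Let $\psi(s):=1$ for $s\leq r$. For $s>r$ let
\[
\psi(s):=\frac{(\log(h/(16s)))_+}{\log(h/(16r))}\quad(d=3),\qquad\psi(s):=(2-s/r)_+\quad(d\geq4).
\]
The function
\[
\fie_j(x):=\max\bigl\{\psi(\dist(x,\Gamma_j)),\ \min\{1,\,2-32|x-y_j|/H\}\bigr\}
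\]
equals one on $\Sigma_j$ and vanishes outside $W_j$. In particular, its gradient vanishes on all conductors in $\Omega^+$. The second term in the maximum has Dirichlet integral at most $CH^{d-2}$ on the set where it is positive. Integrating the first term in polar coordinates around the two segments and their end points, we obtain $a^+(\fie_j)\leq C\beta$ with
\[
\beta:=H+\frac1{\log(h/(16r))}\quad(d=3),\qquad\beta:=r^{d-3}\quad(d\geq4).
\]
Here we used that $H^{d-2}\leq Cr^{d-3}$ for $d\geq4$. Testing with $v=\sum_j\zeta_j\fie_j$ shows that the first supremum in \eqref{eq:refl} is at least $c|\zeta|^2/\beta$.

\emph{The second supremum.} Let $v\in H_0^1(\Omega^+)$, and let $\bar v_j$ be its mean over $P_j$. Lemma~\ref{lem:tube} (see Appendix) gives
\[
\sum_j\bar v_j^2\leq Cr^{1-d}\sum_j\norm{\nabla v}^2_{L^2(\Sigma_j)}\leq\frac{C}{\kappa r^{d-1}}\,a^+(v).
\]
We have $\kappa r^2\geq M^2$ and $\beta\leq Cr^{d-3}$; for $d=3$ the latter follows from $h/(16r)\geq2$. Hence the second supremum is at most $CM^{-2}|\zeta|^2/\beta$.

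The constants in the estimates of both suprema are independent of $M$. Fixing $M$ large enough, we obtain from \eqref{eq:refl} that
\[
s_n(T)\geq s_N(T)\geq\frac c{N\beta}.
\]
Finally, $\beta\leq C(H^{d-2}+1/\gamma(\mu))$. For $d\geq4$ this follows from the definition of $r$. For $d=3$ it follows from $h/(16r)\geq\max\{2,c\sqrt\kappa/\mu\}$. Since $NH^{d-2}=N^{2/d}$ and $N\leq Cn$, the lemma is proved.
\end{proof}

\subsection{Optimality of the rank estimates}
\begin{thm}\label{thm:low}
Let $d\geq2$, $\eta>0$, and let $\Omega,D_1,D_2$ be given by \eqref{eq:geo}. There are $c,\eps_0>0$, depending only on $d$ and $\eta$, with the following property. For all $i\in\{1,2,3\}$, $\kappa\geq1$, and $0<\eps\leq\eps_0$ there is a coefficient $A=\alpha I$, where $\alpha$ takes the value $1$ and at most one other value in $[1,\kappa]$, such that every separable approximation with $E_i\leq\eps$ has rank
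\[
k\geq cR_i(\eps,\kappa).
\]
\end{thm}
\begin{proof}
We show that there is a constant $c_*\in(0,1]$ such that for every $0<\eps\leq1$ one can find $\alpha$ and an integer $n\geq cR_i(\eps,\kappa)$ with
\begin{equation}\label{eq:goal}
E_i\geq c_*\eps\quad\text{whenever }k\leq n/2.
\end{equation}
The theorem then follows with $\eps_0:=c_*/2$ by applying \eqref{eq:goal} to $\eps/\eps_0$ and using \eqref{eq:doub}.

Let $k\leq n/2$, and let $\Pi$ be the orthogonal projection in $L^2(D_2)$ onto the span of $v_1,\dots,v_k$. Since $|D_1|=1$,
\[
\sup_{x\in D_1}\norm{G(x,\cdot)-G_k(x,\cdot)}^2_{L^2(D_2)}\geq\norm{T(I-\Pi)}^2_{\HS}\geq\sum_{j>k}s_j(T)^2.
\]
Together with $\norm{T-T_k}\geq s_{k+1}(T)$ this gives
\begin{equation}\label{eq:sv}
E_1\geq c\,s_n(T),\qquad E_2\geq c\sqrt n\,s_n(T).
\end{equation}

\emph{The range $\eps\leq\tau_i$.} Let $\ell:=\log(\e\tau_i/\eps)\geq1$ and apply Lemma~\ref{lem:fib} with $n:=\lceil(\sqrt\kappa\,\ell/C_2)^{d-1}\rceil$. Then $n\geq cR_i\geq c\kappa^{(d-1)/2}$, $s_n(T)\geq c\kappa^{-1}\e^{-\ell}$, and $\norm{\cL^{-1}}\leq C/\kappa$. By \eqref{eq:sv},
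\[
E_1\geq c\tau_1\e^{-\ell},\qquad E_2\geq c\tau_2\e^{-\ell}.
\]
For $x\in D_1$ and $f\in L^2(\hat D_2)$ we have $\cL^{-1}f\in X(B_1(x))$. Hence \eqref{eq:mv} yields $|(\cL^{-1}f)(x)|\leq C\kappa^{(d-1)/4}\kappa^{-1}\norm{f}_{L^2}$, that is, $\norm{G(x,\cdot)}_{L^2(\hat D_2)}\leq C\tau_2$. It follows that $E_3\geq cE_2/\tau_2\geq c\e^{-\ell}$. Since $\tau_i\e^{-\ell}=\eps/\e$, this proves \eqref{eq:goal} for each $i$.

\emph{The range $\eps>\tau_i$ for $d=2$.} We use the previous case with the smaller contrast $\kappa':=\eps^{-1}$ for $i=1$ and $\kappa':=\eps^{-4/3}$ for $i=2$. Then $\eps$ is the threshold belonging to $\kappa'$, and $R_i(\eps,\kappa')=\sqrt{\kappa'}=R_i(\eps,\kappa)$.

\emph{The range $\eps>\tau_i$ for $d\geq3$.} Here $1\leq R_i\leq\kappa^{(d-1)/2}$, so Lemma~\ref{lem:wire} applies with $n:=\lfloor R_i\rfloor$. For $d\geq4$ and $i=1$ it gives $s_n(T)\geq c\eps$. For $d=4$ and $i=2$ it gives $\sqrt n\,s_n(T)\geq c\min\{1,\sqrt{\kappa/n}\}\geq c\eps$.

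For $d=3$, put $t:=\eps\kappa$ if $i=1$ and $t:=\eps\sqrt\kappa$ if $i=2$. Then $t>1$ and $(\kappa/n)^{1/i}\geq t/\log(\e t)\geq\sqrt t/2$. In both cases this implies
\[
\gamma(\sqrt n)=1+\tfrac12\log(\kappa/n)\geq\tfrac14\log(\e t).
\]
For $i=1$ we obtain $s_n(T)\geq c\min\{n^{-2/3},n^{-1}\log(\e t)\}\geq c\eps$. For $i=2$ we obtain $\sqrt n\,s_n(T)\geq c\min\{n^{-1/6},n^{-1/2}\log(\e t)\}\geq c\eps$. In all these cases \eqref{eq:goal} follows from \eqref{eq:sv}.
\end{proof}

\begin{rem}
Theorem~4 of~\cite{Be} asserts that $E_3\leq\eps$ can be achieved with the rank \eqref{eq:claim}. For fixed $\eps\leq\eps_0$ and $\kappa\to\infty$ this contradicts Theorem~\ref{thm:low}, which requires $k\geq c\kappa^{(d-1)/2}$. The proof in~\cite{Be} passes from the flux norm to the $L^2$-norm by means of its Lemma~8. That lemma bounds the $H^1$-norm of a harmonic function on a domain by its $H^1$-norm on a subdomain. The functions $\operatorname{Re}(x_1+\mathrm{i}x_2)^n$, $n\to\infty$, on two concentric balls show that no such bound holds. Our examples contradict neither the flux-norm statement of~\cite{Be} nor the small ranks observed there for random spherical inclusions.
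\end{rem}

\section*{Appendix}
The first lemma was used in the proof of Lemma~\ref{lem:sup}. As before, $S$ denotes the unit sphere in $\R^d$.

\begin{lem}\label{lem:sphere}
There is $C_0=C_0(d)$ with the following property. If $1\leq\nu\leq\Lambda$, $w\in H^1(S)$, and $\Delta\geq0$ satisfy
\[
\Delta^2\geq C_0\gamma(\nu,\Lambda)\bigl(\norm{\nabla_Sw}^2_{L^2(S)}+\nu^2\norm{w}^2_{L^2(S)}\bigr),
\]
then $\norm{(w-\Delta)_+}_{L^2(S)}\leq\Lambda^{-1}\norm{\nabla_Sw}_{L^2(S)}$.
\end{lem}
\begin{proof}
Write $w=\sum_{l\geq0}w_l$ with spherical harmonics $w_l$ of degree $l$. Then $\norm{\nabla_Sw}^2_{L^2(S)}\geq\sum_ll^2\norm{w_l}^2_{L^2(S)}$, and the addition theorem gives $\norm{w_l}^2_{L^\infty(S)}\leq C(1+l)^{d-2}\norm{w_l}^2_{L^2(S)}$. By the Cauchy--Schwarz inequality, $w':=\sum_{l\leq\Lambda}w_l$ satisfies
\[
\norm{w'}^2_{L^\infty(S)}\leq C\Bigl(\sum_{l\leq\Lambda}\frac{(1+l)^{d-2}}{l^2+\nu^2}\Bigr)\bigl(\norm{\nabla_Sw}^2_{L^2(S)}+\nu^2\norm{w}^2_{L^2(S)}\bigr).
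\]
The sum is bounded by $C\nu^{d-3}+C\sum_{\nu<l\leq\Lambda}l^{d-4}\leq C\gamma(\nu,\Lambda)$. For $C_0$ large enough we thus have $|w'|\leq\Delta$ and hence $(w-\Delta)_+\leq|w-w'|$. Finally, $\norm{w-w'}^2_{L^2(S)}=\sum_{l>\Lambda}\norm{w_l}^2_{L^2(S)}\leq\Lambda^{-2}\norm{\nabla_Sw}^2_{L^2(S)}$.
\end{proof}

The second lemma bounds the resistance of a wire.

\begin{lem}\label{lem:tube}
Let $d\geq3$, and let $\Gamma\subset\{x_1\geq0\}$ be a path of length $|\Gamma|$ consisting of two segments. Suppose that it starts on $\{x_1=0\}$ in the direction of $x_1$ and ends at $y$. Let $0<r\leq R\leq1$, $P:=B_R(y)$, and $\Gamma_r:=\{x:\dist(x,\Gamma)<r\}$. If $v\in H^1(\R^d)$ vanishes for $x_1<0$, then its mean $\bar v$ over $P$ satisfies
\[
\bar v^2\leq C(d)(1+|\Gamma|)\,r^{1-d}\norm{\nabla v}^2_{L^2(\Gamma_r\cup P)}.
\]
\end{lem}
\begin{proof}
Let $m(z)$ be the mean of $v$ over $B_r(z)$, so that $\nabla m(z)$ is the mean of $\nabla v$ over this ball. Prolong the first segment backwards by the length $r$. Then $m$ vanishes at the new starting point, and the part of the tube in $\{x_1>0\}$ is unchanged. For each $x$, the points $z$ of the prolonged path with $x\in B_r(z)$ have total length at most $4r$. Integrating $\nabla m$ along the path, we obtain
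\[
|m(y)|\leq Cr^{1-d}\int_{\Gamma_r}|\nabla v|\ud x\leq C(1+|\Gamma|)^{1/2}r^{(1-d)/2}\norm{\nabla v}_{L^2(\Gamma_r)}.
\]
By the inequalities of H\"older and Sobolev--Poincar\'e,
\[
|m(y)-\bar v|\leq Cr^{(2-d)/2}\norm{v-\bar v}_{L^{2d/(d-2)}(P)}\leq Cr^{(2-d)/2}\norm{\nabla v}_{L^2(P)}.
\]
Since $r\leq1$, the two estimates prove the assertion.
\end{proof}

\begin{thebibliography}{99}
\bibitem{AAKT} S.~Armstrong, B.~Avelin, T.~Kuusi, and A.~Turpeinen. Coarse ellipticity and De Giorgi--Nash--Moser theory in the optimal range. arXiv:2610.11879, 2026.
\bibitem{BL} I.~Babu\v{s}ka and R.~Lipton. Optimal local approximation spaces for generalized finite element methods with application to multiscale problems. \emph{Multiscale Model. Simul.}, 9:373--406, 2011.
\bibitem{Be} M.~Bebendorf. Low-rank approximation of elliptic boundary value problems with high-contrast coefficients. arXiv:1410.3717, 2014. Statements are quoted from this version.
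\bibitem{BH} M.~Bebendorf and W.~Hackbusch. Existence of $\mathcal H$-matrix approximants to the inverse FE-matrix of elliptic operators with $L^\infty$-coefficients. \emph{Numer. Math.}, 95:1--28, 2003.
\bibitem{BS1} P.~Bella and M.~Sch\"affner. Local boundedness and Harnack inequality for solutions of linear nonuniformly elliptic equations. \emph{Comm. Pure Appl. Math.}, 74:453--477, 2021.
\bibitem{BS2} P.~Bella and M.~Sch\"affner. Lipschitz bounds for integral functionals with $(p,q)$-growth conditions. arXiv:2202.12999, 2022.
\bibitem{BB} M.~Bellieud and G.~Bouchitt\'e. Homogenization of elliptic problems in a fiber reinforced structure. Non local effects. \emph{Ann. Scuola Norm. Sup. Pisa Cl. Sci. (4)}, 26:407--436, 1998.
\bibitem{BG} H.~Brezis and T.~Gallouet. Nonlinear Schr\"odinger evolution equations. \emph{Nonlinear Anal.}, 4:677--681, 1980.
\bibitem{GT} D.~Gilbarg and N.~S. Trudinger. \emph{Elliptic Partial Differential Equations of Second Order}. Springer, 2001.
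\bibitem{Ha} W.~Hackbusch. A sparse matrix arithmetic based on $\mathcal H$-matrices. Part~I: Introduction to $\mathcal H$-matrices. \emph{Computing}, 62:89--108, 1999.
\bibitem{HMP} M.~Hauck, C.~Ma, and D.~Peterseim. Local approximation of $A$-harmonic functions and the super-localization conjecture. arXiv:2610.25230, 2026.
\bibitem{Ho} A.~Horn. On the singular values of a product of completely continuous operators. \emph{Proc. Nat. Acad. Sci. U.S.A.}, 36:374--375, 1950.
\bibitem{Ji} K.~Jin. Local approximation widths for elliptic equations with measurable coefficients. Manuscript, 2026; as cited in~\cite{HMP}.
\bibitem{Li} P.~Li. Harmonic sections of polynomial growth. \emph{Math. Res. Lett.}, 4:35--44, 1997.
\bibitem{LW} P.~Li and J.~Wang. Counting dimensions of $L$-harmonic functions. \emph{Ann. of Math. (2)}, 152:645--658, 2000.
\bibitem{Ma} C.~Ma. A unified framework for multiscale spectral generalized FEMs and low-rank approximations to multiscale PDEs. \emph{Found. Comput. Math.}, 26:1699--1758, 2026.
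\end{thebibliography}

\end{document}
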